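# BOUNDEDNESS AND BLOW-UP OF THE FULL-STEP SQP METHOD FOR OPTIMAL CONTROL OF THE BURGERS EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange–Newton–SQP method for box-constrained distributed control of the Burgers equation with viscosity $\nu$ is studied far from a solution. From any starting value, the states and adjoint states enter a fixed bounded set, provided that the control term eventually changes by at most $\delta<\nu\ln 2$ in $L^1$ per step. This restriction is optimal up to the constant. For every $\delta>4\pi\nu/\sqrt3$, there are a problem with a control box of $L^1$-width at most $\delta$ and starting values for which all subproblems are strongly convex, while the states are unbounded. The construction rests on a correspondence between two-cycles of the method and complex solutions of the Burgers equation. As an application, prescribed move limits on the control alone make all accumulation points stationary, without any merit function. If one of these points satisfies a second-order sufficient condition, the iterates converge to it quadratically.

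*Key words and phrases.* Burgers' equation, SQP methods, global convergence, policy iteration, complex singularities.

## 1. Introduction

We investigate the global behavior of the sequential quadratic programming (SQP) method that Tröltzsch and Volkwein [13] analyzed for control constrained optimal control of the Burgers equation. Its controls lie in a bounded box, and the exact states belonging to this box form a bounded set. The SQP states, however, only solve the equation linearized at the preceding state. Linear theory bounds each of them by an exponential function of its predecessor. This leads to the question of the present paper: *do the control bounds keep the SQP iterates bounded?*

The answer depends on the ratio between the $L^1$-size of the control steps and the viscosity. If this ratio is eventually bounded by a number less than $\ln2$, every sequence of iterates enters one fixed ball. The initial state, the forcing, the horizon and the starting value may be arbitrarily large, and no second-order condition is needed. For every ratio above $4\pi/\sqrt3$, we construct an example with unbounded iterates, although all subproblems are strongly convex. We do not determine the best constant between these two numbers.

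The known convergence theorems for the full-step method are local. We refer to [12, 13], to [8] for quasilinear equations, and to Casas and Mateos [3, 4] for no-gap second-order conditions and $L^2$-neighborhoods. Numerical failures of the Lagrange–Newton method from poor starting values are reported in [3]. Global results use line searches or trust regions, see for instance [6, 7], and typically assume bounds on the iterates or on derivatives along them. Here such bounds are proved. It is suggested in [13, Section 5] either to monitor convergence or to confine the controls to a small neighborhood. We obtain global versions of both suggestions. Convergence of the controls alone implies convergence of all variables to a stationary point. Moreover, move limits fixed in advance globalize the method, with every step accepted and no nonlinear equation solved.

For a fixed control, the iteration is Newton's method, or policy iteration, for a viscous Hamilton–Jacobi equation. Its monotonicity goes back to Kalaba [9]. Gomes, Guo, Kim, Tran and Zhang [5] recently proved convergence from arbitrary starting values for a Hamiltonian modified so that the Newton remainder grows at most linearly. In our setting the quadratic nonlinearity is not modified, and the forcing changes in every step, so that monotonicity is lost. We regard the whole sequence of iterates as one parabolic system with quadratic growth. Exponential test functions and hole-filling with the heat kernel are known tools for finite systems of this kind [1, 11, 14]. The point here is to obtain estimates that do not depend on the number of equations.

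The negative result starts from the classical fact that Newton's method for $x^2+1=0$ has the two-cycle $\pm1/\sqrt3$. In the same way, two-cycles of the SQP method are complex solutions of the Burgers equation. Poláčik and Šverák [10] showed that such solutions blow up when their Cole–Hopf transform vanishes. To use this, we construct attracting two-cycles of any amplitude with strongly convex subproblems.

Section 2 contains the problem, the method and a linear estimate, whose proof is deferred to the appendix. Boundedness is established in section 3 and applied to convergence in section 4. Cycles and unbounded iterates are constructed in section 5. All results concern the undiscretized method.

## 2. The control problem and the SQP iteration

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, and $V=H^1_0(\Omega)$ with $\|h\|_V=\|h_x\|_H$. The norm of $L^p(Q)$ is written $\|\cdot\|_p$, and $(\cdot,\cdot)$ is the inner product of $L^2(Q)$. The space
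$$\mathcal W=\{h\in L^2(0,T;H^2(\Omega)\cap V):h_t\in L^2(Q)\}$$
embeds continuously into $C([0,T];V)$ and compactly into $C(\overline Q)$. We put $X=\mathcal W\times L^\infty(Q)\times\mathcal W$ and
$$D=\partial_t-\nu\partial_{xx},\quad D^*=-\partial_t-\nu\partial_{xx},\quad A_ah=Dh+(ah)_x,\quad A_a^*h=D^*h-ah_x .$$
For $a\in\mathcal W$, the initial value problem for $A_a$ and the terminal value problem for $A_a^*$ are uniquely solvable in $\mathcal W$, with
$$\|h\|_{\mathcal W}\le C(\|A_ah\|_2+\|h(0)\|_V),\qquad \|h\|_{\mathcal W}\le C(\|A^*_ah\|_2+\|h(T)\|_V). \tag{2.1}$$
The constant is uniform for $a$ in bounded sets, see [13, Proposition 2.7]. (We use the numbering of the report version of [13].)

The data are as in [13]: $\nu,T>0$, $y_0,z_\Omega\in V$, $f,z_Q\in L^2(Q)$, $0\le\alpha_\Omega\in W^{1,\infty}(\Omega)$, and $b,u_a,u_b,\alpha_Q,\beta_Q\in L^\infty(Q)$ with $u_a\le u_b$, $\alpha_Q\ge0$ and $\beta_Q\ge\beta>0$. Problem (P) is to minimize
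$$J(y,u)=\frac12\int_Q\alpha_Q|y-z_Q|^2+\beta_Qu^2\,dxdt+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2dx$$
over $y\in\mathcal W$ and $u\in U_{\mathsf{ad}}=\{u:u_a\le u\le u_b\}$, subject to
$$Dy+yy_x=f+bu,\qquad y(0)=y_0. \tag{2.2}$$
The adjoint equation is
$$A_y^*\lambda=\alpha_Q(y-z_Q),\qquad\lambda(T)=\alpha_\Omega(y(T)-z_\Omega). \tag{2.3}$$

We abbreviate $\xi=(y,\lambda)$ and $\|\xi\|=\|y\|_{\mathcal W}+\|\lambda\|_{\mathcal W}$. The following standard facts follow from [13, Section 2], (2.1) and the implicit function theorem. The solution $\xi(u)=(y(u),\lambda(u))$ of (2.2)–(2.3) is bounded and Lipschitz continuous on $U_{\mathsf{ad}}$ with respect to $\|\cdot\|_2$. The functional $j(u)=J(y(u),u)$ is of class $C^2$ on $L^2(Q)$, with $\nabla j(u)=\beta_Qu+b\lambda(u)$. Let
$$\Pi(\lambda)=P_{[u_a,u_b]}(-b\lambda/\beta_Q),$$
where $P$ is the pointwise projection. We call $u$, and also $(y(u),u,\lambda(u))$, *stationary* if $u=\Pi(\lambda(u))$. Problem (P) has a solution, and every solution is stationary.

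The Lagrangian $\mathcal L=J-(\lambda,Dy+yy_x-f-bu)$ has the second derivative
$$\mathcal L''(\lambda)(h,v)^2=\int_\Omega\alpha_\Omega h(T)^2dx+\int_Q(\alpha_Q+\lambda_x)h^2+\beta_Qv^2\,dxdt .$$
(The report version of [13] prints $-\lambda_x$ here; differentiation gives the plus sign.) The subproblem $(\mathsf{QP}_n)$ minimizes $J'(y^n,u^n)(h,v)+\frac12\mathcal L''(\lambda^n)(h,v)^2$ subject to the linearization of (2.2) at $(y^n,u^n)$ and to $u^n+v\in U_{\mathsf{ad}}$. It has a solution, because $U_{\mathsf{ad}}$ is weakly compact and $\mathcal W$ embeds compactly into $C(\overline Q)$. In terms of the new iterate, its optimality system reads
$$A_{y^n}y^{n+1}=y^ny^n_x+f+bu^{n+1},\qquad y^{n+1}(0)=y_0, \tag{2.4}$$
$$\begin{aligned}A^*_{y^n}\lambda^{n+1}&=\alpha_Q(y^{n+1}-z_Q)+(y^{n+1}-y^n)\lambda^n_x,\\ \lambda^{n+1}(T)&=\alpha_\Omega(y^{n+1}(T)-z_\Omega),\end{aligned} \tag{2.5}$$
$$u^{n+1}=\Pi(\lambda^{n+1}). \tag{2.6}$$

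**Definition 2.1.** *A sequence $(y^n,u^n,\lambda^n)_{n\ge0}$ in $\mathcal W\times U_{\mathsf{ad}}\times\mathcal W$ is a* Newton sequence *if it satisfies* (2.4) *and* (2.5). *It is an* SQP sequence *if* (2.6) *holds as well.*

A Newton sequence is determined by $\xi^0$ and by its controls, which are arbitrary. In an SQP sequence, any stationary point of $(\mathsf{QP}_n)$ may be selected. We call $(\mathsf{QP}_n)$ *strongly convex* if, for some $c>0$, we have $\mathcal L''(\lambda^n)(h,v)^2\ge c\|v\|_2^2$ whenever $v\in L^2(Q)$, $A_{y^n}h=bv$ and $h(0)=0$. In that case (2.4)–(2.6) has exactly one solution.

The next estimate is proved in the appendix.

**Proposition 2.2.** *Let $h^0,\dots,h^n\in\mathcal W$ satisfy, for $1\le k\le n$ and a.e. $t$,*
$$\|Dh^k(t)\|_H\le M\big(\|h^k(t)\|_V+\|h^{k-1}(t)\|_V\big)+\rho_k(t).$$
*Then, with $C=C(M,\nu,T)$,*
$$\|h^n\|_{\mathcal W}\le C2^{-n}\|h^0\|_{\mathcal W}+C\sum_{k=1}^n2^{k-n}\big(\|\rho_k\|_{L^2(0,T)}+\|h^k(0)\|_V\big).$$
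*The same holds with $D^*$ and $h^k(T)$ in place of $D$ and $h^k(0)$.*

**Corollary 2.3.** *For every $M$ there is a constant $C$, depending only on $M$ and on the data other than $\beta_Q$, with the following properties.*

a) *A Newton sequence with $\limsup\|y^n\|_\infty\le M$ satisfies $\limsup\|\xi^n\|\le C$.*

b) *Two Newton sequences with $\|\xi^k\|,\|\tilde\xi^k\|\le M$ for $k<n$ satisfy*
$$\|\xi^n-\tilde\xi^n\|\le C(\tfrac23)^n\|\xi^0-\tilde\xi^0\|+C\sum_{k=1}^n(\tfrac23)^{n-k}\|u^k-\tilde u^k\|_2 .$$

*Proof.* a) Discard finitely many iterates, so that $\|y^n\|_\infty\le M+1$. Since
$$Dy^{n+1}=-y^ny_x^{n+1}-(y^{n+1}-y^n)y^n_x+f+bu^{n+1},$$
Proposition 2.2 applies to $y^n$. By (2.5), it then applies to $\lambda^n$.

b) By (2.1), the iterates of index $n$ are also bounded in terms of $M$. Subtract the two equations (2.4) and use $\|ah_x\|_H\le\|a\|_V\|h\|_V$. Then Proposition 2.2 applies to $h^k=y^k-\tilde y^k$ with $\rho_k(t)=\|b(u^k-\tilde u^k)(t)\|_H$. It also applies to $\lambda^k-\tilde\lambda^k$, with inhomogeneous and terminal terms bounded by $C(\|h^k\|_{\mathcal W}+\|h^{k-1}\|_{\mathcal W})$. Combine the two estimates using $(k+1)2^{-k}\le C(2/3)^k$. □

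## 3. Boundedness of the iterates

**Theorem 3.1.** *Let $0\le\delta<\nu\ln2$. There is a constant $R$, depending only on $\delta$ and on the data other than $\beta_Q$, such that every Newton sequence with*
$$\|b(u^{n+1}-u^n)\|_1\le\delta\quad\text{for all large }n \tag{3.1}$$
*satisfies $\limsup_{n\to\infty}\big(\|y^n\|_{\mathcal W}+\|\lambda^n\|_{\mathcal W}\big)\le R$. In particular, this holds for every SQP sequence if $\|b(u_b-u_a)\|_1\le\delta$.*

In this section, constants have the same dependence as $R$. Only the meaning of "large $n$" depends on the sequence. After renumbering, we may assume (3.1) for all $n$.

We first pass to potentials. Let $(Ig)(x)=\frac12\int_0^1\operatorname{sgn}(x-x')g(x')\,dx'$, so that $(Ig)_x=g$ and $|Ig|\le\frac12\|g\|_{L^1(\Omega)}$. The functions $G^n=I(f+bu^n)$ satisfy $|G^n(t,x)|\le\bar G(t)$ with a fixed $\bar G\in L^2(0,T)$. For $n\ge1$ define
$$w^n(t)=Iy_0+\int_0^t\Big(\nu y^n_x-y^{n-1}y^n+\tfrac12(y^{n-1})^2+G^n\Big)ds .$$
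By (2.4), $w^n_x=y^n$. Hence $w^n$ satisfies homogeneous Neumann conditions and
$$Dw^n=G^n-y^{n-1}y^n+\tfrac12(y^{n-1})^2=G^n-\tfrac12(y^n)^2+\tfrac12(y^n-y^{n-1})^2. \tag{3.2}$$
We set
$$\theta=\tfrac12e^{\delta/\nu}\in[\tfrac12,1),\qquad E^n=e^{4w^n/\nu},\qquad Z^n=\tfrac{12}{\nu}E^n(y^n)^2 .$$
For any sequence $(a^k)$ we write $\langle a\rangle_n=\sum_{k=2}^n\theta^{n-k}a^k$.

**Lemma 3.2.** *For $n\ge2$,*
$$D\langle E\rangle_n+(1-\theta)\langle Z\rangle_n\le\tfrac4\nu\bar G\,\langle E\rangle_n+\theta^nZ^1. \tag{3.3}$$
*Moreover, there is a constant $K$ such that $\|w^n\|_\infty\le K$ for large $n$.*

*Proof.* From (3.2) we obtain
$$(D+y^n\partial_x)(w^{n+1}-w^n)=G^{n+1}-G^n-\tfrac12(y^n-y^{n-1})^2,\qquad (D+\tfrac12y^n\partial_x)w^n\ge G^n .$$
For each $n$ the drift is bounded, so the weak maximum principle applies. It gives $w^{n+1}\le w^n+\delta/2$ and $w^n\ge-C$ for $n\ge1$. In particular, $E^k\le4\theta^2E^{k-1}$ for $k\ge2$. Using $-y^{k-1}y^k\le\frac14(y^{k-1})^2+(y^k)^2$, we find
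$$\begin{aligned}DE^k=\tfrac4\nu E^k\big(Dw^k-4(y^k)^2\big)&\le\tfrac4\nu E^k\big(\bar G+\tfrac34(y^{k-1})^2-3(y^k)^2\big)\\&\le\tfrac4\nu\bar GE^k+\theta^2Z^{k-1}-Z^k .\end{aligned}$$
Multiplication by $\theta^{n-k}$ and summation yield (3.3). The maximum principle now shows that $E^n\le\langle E\rangle_n\le C+C\theta^n\|Z^1\|_\infty$. This bounds $w^n$ from above for large $n$. □

We renumber once more, so that $\|w^n\|_\infty\le K$ for all $n\ge1$. Inequality (3.3) holds for the renumbered sequence too. A bound for the potentials is invariant under the scaling of the Burgers equation, and we need to gain a power of the scale.

Extend $w^n$ evenly and $y^n$ oddly to $2$-periodic functions of $x\in\mathbb R$. Let $\Gamma_s(x)=(4\pi\nu s)^{-1/2}e^{-x^2/(4\nu s)}$ and
$$Y_n=\sum_{k=2}^n\theta^{n-k}(y^k)^2 .$$

**Lemma 3.3.** *There are constants $C$ and $\mu\in(0,\frac14]$ such that, for large $n$, all $x\in\mathbb R$ and $0<r\le t\le T$,*
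$$e(r):=\int_0^r\big(\Gamma_s*Y_n(t-s)\big)(x)\,ds\le Cr^\mu .$$

*Proof.* For $|c|\le K$ put
$$\phi_c(w)=e^{4w/\nu}+8e^{4c/\nu}e^{-(w-c)/(2\nu)}-9e^{4c/\nu}.$$
This function is convex, and $\phi_c(c)=\phi_c'(c)=0$. Thus $0\le\phi_c(w)\le C(w-c)^2$ for $|w|\le K$. By (3.2),
$$De^{-w^k/(2\nu)}=-\tfrac1{2\nu}e^{-w^k/(2\nu)}\big(Dw^k+\tfrac12(y^k)^2\big)\le C\bar G .$$
Take $n$ so large that $\theta^n\|Z^1\|_\infty\le1$. For any numbers $c_k\in[-K,K]$, the function $\Phi=\sum_{k=2}^n\theta^{n-k}\phi_{c_k}(w^k)$ satisfies, by (3.3),
$$D\Phi+c_0Y_n\le C(\bar G+1)$$
with a constant $c_0>0$. Duhamel's formula on $[t-r,t]$, together with $\Phi(t,x)\ge0$ and $\bar G\in L^2(0,T)$, gives
$$c_0e(r)\le\big(\Gamma_r*\Phi(t-r)\big)(x)+C\sqrt r .$$

Now choose $c_k=(\Gamma_r*w^k(t-r))(x)$. The Poincaré inequality for the Gaussian measure of variance $2\nu r$ states that
$$\big(\Gamma_r*(w^k(t-r)-c_k)^2\big)(x)\le2\nu r\,\big(\Gamma_r*y^k(t-r)^2\big)(x).$$
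Consequently, with a constant $C_1\ge4$,
$$e(r)\le C_1\big(re'(r)+\sqrt r\big),\qquad0<r\le t. \tag{3.4}$$
Since $Y_n(0)\le y_0^2/(1-\theta)$, we have $e'(t)\le C$, and hence $e(t)\le C\sqrt t$. With $\mu=1/C_1$, inequality (3.4) says that $(r^{-\mu}e)'\ge-r^{-\mu-1/2}$. Integration from $r$ to $t$ gives $r^{-\mu}e(r)\le Ct^{1/2-\mu}\le C$. □

*Proof of Theorem 3.1.* Let $n\ge3$ be large and $N_n=\|Y_n\|_\infty$. The flux $y^{n-1}y^n-\frac12(y^{n-1})^2$ is bounded in modulus by $2Y_n$. The solution of the heat equation with data $y_0$ and $f+bu^n$ is bounded by a constant. Duhamel's formula for (2.4) therefore gives
$$|y^n(t,x)|\le C+2\int_0^t\big(|\partial_x\Gamma_s|*Y_n(t-s)\big)(x)\,ds .$$
For $s\in[r/2,r]$ we have $|\partial_x\Gamma_s|\le Cr^{-1/2}\Gamma_{r+s}=Cr^{-1/2}\Gamma_r*\Gamma_s$. By Lemma 3.3, the part of the integral over $[r/2,r]$ is thus at most
$$C\min\big(r^{\mu-1/2},\,r^{1/2}N_n\big).$$
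We sum over $r=2^{-i}t$, $i\ge0$, using the first bound where $r^{1-\mu}N_n\ge1$ and the second elsewhere. Both sums are geometric, and we obtain
$$\|y^n\|_\infty^2\le C+CN_n^{(1-2\mu)/(1-\mu)}\le C'+\tfrac{1-\theta}2N_n .$$
On the other hand, $N_n\le\theta N_{n-1}+\|y^n\|^2_\infty$. Hence $N_n\le\frac{2\theta}{1+\theta}N_{n-1}+C$ for large $n$. It follows that $\limsup\|y^n\|^2_\infty\le\limsup N_n\le C$. Corollary 2.3 a) completes the proof. □

## 4. Convergence from arbitrary starting values

Put $\Delta_n=\|\xi^{n+1}-\xi^n\|$.

**Lemma 4.1.** *Every bounded Newton sequence satisfies*
$$\Delta_n\le C(\tfrac23)^n+C\sum_{k=1}^n(\tfrac23)^{n-k}\|u^{k+1}-u^k\|_2, \tag{4.1}$$
$$\|\xi^{n+1}-\xi(u^{n+1})\|\le C\Delta_n^2, \tag{4.2}$$
*where $C$ depends only on $\sup\|\xi^n\|$ and on the data other than $\beta_Q$.*

*Proof.* Estimate (4.1) is Corollary 2.3 b) with $\tilde\xi^n=\xi^{n+1}$. With $h=y^{n+1}-y^n$, equations (2.4) and (2.5) can be written as
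$$Dy^{n+1}+y^{n+1}y_x^{n+1}=f+bu^{n+1}+hh_x,$$
$$A^*_{y^{n+1}}\lambda^{n+1}=\alpha_Q(y^{n+1}-z_Q)-h(\lambda^{n+1}-\lambda^n)_x .$$
Subtract (2.2) and (2.3) for $u=u^{n+1}$. The difference of the states solves an equation with operator $A_a$, where $a=\frac12(y^{n+1}+y(u^{n+1}))$. Applying (2.1) first to it and then to the difference of the adjoint states gives (4.2). □

We first treat the unmodified method.

**Theorem 4.2.** *Consider an SQP sequence with an arbitrary starting value.*

a) *If $\|u^{n+1}-u^n\|_1\to0$, the sequence is relatively compact in $X$, and all its accumulation points are stationary. If the controls converge in $L^1(Q)$, the whole sequence converges in $X$.*

b) *Let $\|b(u_b-u_a)\|_1<\nu\ln2$. There is $\beta_0$, depending only on the data other than $\beta_Q$, such that for $\beta\ge\beta_0$ the sequence converges in $X$ to the unique stationary point of* (P).

*Proof.* a) The sequence is bounded by Theorem 3.1. Since $U_{\mathsf{ad}}$ is bounded in $L^\infty(Q)$, the control steps tend to zero in $L^2(Q)$. Lemma 4.1 gives $\xi^n-\xi(u^n)\to0$. The controls $u^n=\Pi(\lambda^n)$ are relatively compact in $L^\infty(Q)$, because the $\lambda^n$ are relatively compact in $C(\overline Q)$. The assertions follow from the continuity of $\xi(\cdot)$ and $\Pi$.

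b) After finitely many steps, $\|\xi^n\|\le R+1$. Hence (4.1) and (2.6) give
$$\limsup\Delta_n\le C\limsup\|u^{n+1}-u^n\|_2\le C'\beta^{-1}\limsup\Delta_n,$$
where $C'$ is independent of $\beta_Q$ and of the sequence. For $\beta>C'$, part a) applies. For large $\beta$, the map $u\mapsto\Pi(\lambda(u))$ is a contraction on $U_{\mathsf{ad}}$, so there is only one stationary point. □

**Remark 4.3.** The case $u_a=u_b$ shows that the undamped Newton method for the Burgers equation itself converges in $\mathcal W$ from every starting value in $\mathcal W$, for every $\nu>0$.

For general data we restrict the control steps. Fix $\varepsilon_0>0$ and $\gamma\in(\frac12,1]$, and replace $U_{\mathsf{ad}}$ in $(\mathsf{QP}_n)$ by
$$U_n=\{u\in U_{\mathsf{ad}}:|u-u^n|\le\varepsilon_n\},\qquad\varepsilon_n=\varepsilon_0(n+1)^{-\gamma}.$$
The subproblem is again box-constrained, and any of its stationary points is accepted. Thus (2.6) becomes
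$$u^{n+1}\in U_n,\qquad(\beta_Qu^{n+1}+b\lambda^{n+1},u-u^{n+1})\ge0\quad\text{for all }u\in U_n. \tag{4.3}$$
For the rate of convergence we use the second-order condition of [13], stated on a subspace, at a stationary point $(y^*,u^*,\lambda^*)$.

**Assumption 1.** *For some $\kappa,\sigma>0$, the inequality $j''(u^*)v^2\ge\kappa\|v\|_2^2$ holds for all $v\in L^2(Q)$ that vanish on $Q_\sigma=\{|\beta_Qu^*+b\lambda^*|\ge\sigma\}$.*

**Theorem 4.4.** *Every Newton sequence satisfying* (4.3) *is relatively compact in $\mathcal W\times L^2(Q)\times\mathcal W$, and all its accumulation points are stationary. If one of them satisfies Assumption* 1, *then the move limits are inactive for large $n$, and the sequence converges to this point Q-quadratically in $X$.*

*Proof.* Here constants may depend on the sequence. By Theorem 3.1 and Lemma 4.1, $\Delta_n\le C\varepsilon_n$ and
$$\|\xi^{n+1}-\xi(u^{n+1})\|+\|\beta_Qu^{n+1}+b\lambda^{n+1}-\nabla j(u^{n+1})\|_\infty\le C\Delta_n^2\le C\varepsilon_n^2. \tag{4.4}$$

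*Step 1: stationarity.* We argue as for gradient methods with diminishing steps, cf. [2]. The function $\chi(u)=\max_{v\in U_{\mathsf{ad}}}(\nabla j(u),u-v)\ge0$ is Lipschitz continuous on $U_{\mathsf{ad}}$. For a fixed small $c>0$ and all $v\in U_{\mathsf{ad}}$, the control $u^n+c\varepsilon_n(v-u^n)$ belongs to $U_n$. Insert it into (4.3). With (4.4) and the Lipschitz continuity of $\nabla j$, we get
$$j(u^{n+1})\le j(u^n)-c\varepsilon_n\chi(u^n)+C\varepsilon_n^2 .$$
Thus $\sum\varepsilon_n\chi(u^n)<\infty$. Since $|\chi(u^{n+1})^2-\chi(u^n)^2|\le C\varepsilon_n(\chi(u^n)+\varepsilon_n)$, the numbers $\chi(u^n)$ converge. Their limit is zero, because $\sum\varepsilon_n=\infty$.

The choice $v=\Pi(\lambda(u))$ shows that $\chi(u)\ge\beta\|u-\Pi(\lambda(u))\|_2^2$. The set $\Pi(\lambda(U_{\mathsf{ad}}))$ is relatively compact. Together with (4.4), this proves the first assertion.

*Step 2: identification of $Q_\sigma$.* Let $u^*$ be an accumulation point satisfying Assumption 1. If $\|b(\lambda-\lambda^*)\|_\infty<\sigma$, then $\Pi(\lambda)=u^*$ on $Q_\sigma$. For small $r>0$, the functional $j$ is strongly convex with modulus $\kappa/2$ on
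$$\hat U=\{u\in U_{\mathsf{ad}}:u=u^*\text{ on }Q_\sigma,\ \|u-u^*\|_2\le r\}.$$
Every stationary control close to $u^*$ therefore lies in $\hat U$ and equals $u^*$. So $u^*$ is an isolated accumulation point of a relatively compact sequence whose steps tend to zero. Hence $u^n\to u^*$ in $L^2(Q)$ and $\xi^n\to\xi(u^*)$.

Pointwise, (4.3) says that $u^{n+1}$ is the projection of $\Pi(\lambda^{n+1})$ onto $[u^n-\varepsilon_n,u^n+\varepsilon_n]$. This implies
$$|u^{n+1}-u^*|\le\max\big(|u^n-u^*|-\varepsilon_n,\ |\Pi(\lambda^{n+1})-u^*|\big). \tag{4.5}$$
On $Q_\sigma$ the second entry vanishes for large $n$. Since $\sum\varepsilon_n=\infty$, we conclude that $u^n\in\hat U$ for large $n$.

*Step 3: the move limits become inactive.* For large $n$ we have $j_n:=j(u^n)-j(u^*)\ge\frac\kappa4\|u^n-u^*\|_2^2$. By (4.4), there is $L>0$ with
$$\|\Pi(\lambda^{n+1})-u^*\|_\infty\le L\sqrt{j_{n+1}}+C\varepsilon_n^2. \tag{4.6}$$
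Put $R_n=\max(\|u^n-u^*\|_\infty,L\sqrt{j_n})$ and $t_n=\varepsilon_n/\max(\varepsilon_n,R_n)$. The control $u=u^n+t_n(u^*-u^n)$ lies in $U_n\cap\hat U$. Convexity, (4.3) and (4.4) give $j(u^{n+1})\le j(u)+C\varepsilon_n^3$, and therefore
$$j_{n+1}\le(1-t_n)j_n+C\varepsilon_n^3 .$$

If $R_n>\varepsilon_n$ and $n$ is large, then
$$L^2j_{n+1}\le R_n^2-\varepsilon_nR_n+C\varepsilon_n^3\le(R_n-\varepsilon_n/2)^2,$$
and (4.5)–(4.6) yield $R_{n+1}\le R_n-\varepsilon_n/4$. This cannot continue forever, so $R_n\le\varepsilon_n$ for some arbitrarily large $n$. For such $n$ we have $t_n=1$. Both $R_{n+1}$ and the left side of (4.6) are then at most $C\varepsilon_n^{3/2}\le\varepsilon_{n+1}/3$. By induction this persists. Thus $\|\Pi(\lambda^{n+1})-u^n\|_\infty<\varepsilon_n$ for large $n$, and (2.6) holds.

*Step 4: the rate.* Add the variational inequalities on $U_{\mathsf{ad}}$ for $u^{n+1}$ and $u^*$. Strong convexity on $\hat U$ and (4.4) give $\|u^{n+1}-u^*\|_2\le C\Delta_n^2$. By (4.4) and (2.6), the error $e_n$ in $X$ satisfies $e_{n+1}\le C\Delta_n^2\le C(e_n+e_{n+1})^2$. Since $e_n\to0$, it follows that $e_{n+1}\le Ce_n^2$ for large $n$. □

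## 5. Two-cycles and unbounded iterates

**Lemma 5.1.** *Let $y^\pm=s\pm d$ and $\lambda^\pm=p\pm q$ belong to $\mathcal W$, and let $u^\pm=\bar u\pm v\in U_{\mathsf{ad}}$. The sequence alternating between $(y^-,u^-,\lambda^-)$ and $(y^+,u^+,\lambda^+)$ is a Newton sequence if and only if*
$$y=s+i\sqrt3\,d,\qquad u=\bar u+i\sqrt3\,v,\qquad\lambda=p+i\sqrt3\,q$$
*is a complex solution of* (2.2) *and* (2.3).

*Proof.* The quadratic terms in (2.4) and (2.5) are
$$y^\mp y^\pm-\tfrac12(y^\mp)^2=\tfrac12(s^2-3d^2)\pm sd,$$
$$y^\mp\lambda_x^\pm+(y^\pm-y^\mp)\lambda^\mp_x=(sp_x-3dq_x)\pm(sq_x+dp_x).$$
They are the images of $\frac12y^2$ and $y\lambda_x$ under the maps $z\mapsto\operatorname{Re}z\pm\operatorname{Im}z/\sqrt3$. All other terms are affine with real coefficients. □

Next we realize such cycles by the SQP method. The main difficulty is to keep both subproblems convex at large amplitude.

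**Theorem 5.2** (attracting cycles)**.** *Let $\nu,T,a_*>0$. There are bounded data with $b=\alpha_Q=1$, $\alpha_\Omega=0$, $y_0=0$, constant $\beta_Q$ and*
$$\|u_b-u_a\|_1\le\tfrac4\pi e^{\nu\pi^2T}a_*,$$
*for which the SQP method has a two-cycle $(y^-,u_a,\lambda^-)$, $(y^+,u_b,\lambda^+)$ with $y^\pm(T)=\pm a_*\sin\pi x$. For all $\xi^0$ in a neighborhood $\mathcal N$ of $\xi^-$, every subproblem is strongly convex, the controls $u^1,u^2,\dots$ alternate between $u_b$ and $u_a$, and $\xi^{2n}\to\xi^-$, $\xi^{2n+1}\to\xi^+$.*

*Proof. Step 1: a model.* Put $\varphi=\sin\pi x$ and $\ell=\nu\pi^2$. Choose $k\in(\frac\pi{2T},\frac\pi T)$ with $k\cot kT+\ell=0$, and define
$$a(t)=a_*\frac{\sin kt}{\sin kT},\qquad\rho(t)=k\cot kt+\ell,\qquad m_0=-k^2-\ell^2 .$$
Then $\rho>0$ on $(0,T)$, $\rho(T)=0$, and $m_0=\rho'+\rho^2-2\ell\rho$. The function $\rho a=a'+\ell a$ is smooth, and positive on $[0,T)$. The functions
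$$d_0=a\varphi,\qquad v_0=\rho d_0,\qquad q_0=-\rho d_0$$
satisfy $Dd_0=v_0$, $D^*q_0=m_0d_0$ and $d_0(0)=q_0(T)=0$.

For $h\in\mathcal W$ with $h(0)=0$, consider
$$\mathcal Q^0_\pm(h)=\int_Q(m_0\pm q_{0,x})h^2+|A_{\pm d_0}h|^2\,dxdt .$$
Integration by parts gives
$$2\int_Q\rho hA_{\pm d_0}h\,dxdt=\int_Q(-\rho'\pm\rho d_{0,x})h^2+2\nu\rho h_x^2\,dxdt .$$
The singularity $\rho\sim1/t$ is harmless: $h/t\in L^2(Q)$ by Hardy's inequality, and $\|h(t)\|_H^2=o(t)$. Since $q_{0,x}=-\rho d_{0,x}$, completing the square yields
$$\mathcal Q^0_\pm(h)=\int_Q|A_{\pm d_0}h-\rho h|^2+2\nu\rho\,(h_x^2-\pi^2h^2)\,dxdt. \tag{5.1}$$

By Poincaré's inequality, (5.1) is nonnegative. If it vanishes, then $h=g(t)\varphi$ and
$$(g'+\ell g-\rho g)\sin\pi x\pm\pi ag\sin2\pi x=0,$$
so $g=0$. Thus $\mathcal Q^0_\pm$ is positive definite. By (2.1), it is the square of an equivalent Hilbert norm plus a weakly continuous form. Hence it is coercive: $\mathcal Q^0_\pm(h)\ge2c\|h\|^2_{\mathcal W}$ for some $c>0$.

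*Step 2: admissible data.* The constant $m_0<0$ has to be replaced by a function $m=1+p_x$ with $p\in\mathcal W$. We do this by adding mass near the boundary.

For $T'\in(0,T)$, let $v=\vartheta v_0$ on $(0,T')$ and $v=0$ afterwards. Let $d$ solve $Dd=v$, $d(0)=0$. We choose $\vartheta>1$ so that $d(T)=a_*\varphi$. Then $d$ is a time-dependent multiple of $\varphi$, we have $d_0\le d\le\vartheta d_0$, and $\vartheta\to1$ as $T'\to T$. For $N\in\mathbb N$ put
$$\eta=(t/T)^N+\big(1-(t/T)^N\big)(N+1)x^N,\qquad m=m_0+(1-m_0)\eta\ge m_0 .$$
The function $m$ has spatial mean $1$, and $m(T)=1$. Therefore $p=\int_0^x(m-1)\,dx'$ belongs to $\mathcal W$, and $p(T)=0$.

Let $q=q_1+q_2\in\mathcal W$, where
$$D^*q_1=m_0d,\qquad D^*q_2=(m-m_0)d,\qquad q_1(T)=q_2(T)=0 .$$
The function $q_1$ is a time-dependent multiple of $\varphi$, with $\vartheta q_0\le q_1\le q_0$. The Dirichlet heat semigroup maps $H$ into $W^{1,\infty}(\Omega)$ with norm at most $Ct^{-3/4}$. Hence every $h\in\mathcal W$ with $h(T)=0$ satisfies
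$$\|h/\varphi\|_\infty\le\|h_x\|_\infty\le C\|D^*h\|_{L^5(0,T;H)}. \tag{5.2}$$
As $N\to\infty$, the product $\eta\varphi$ stays bounded and tends to zero a.e. Thus $\|q_{2,x}\|_\infty\to0$.

Set $\beta_Q=\beta=\vartheta^{-2}$. Choose first $T'$ close to $T$, and then $N$ large. From $m\ge m_0$ and Step 1 we obtain
$$\int_Q(m\pm q_x)h^2+\beta|A_{\pm d}h|^2\,dxdt\ge c\|h\|^2_{\mathcal W}\quad\text{if }h(0)=0. \tag{5.3}$$
On $(0,T')$ we have $q_1+\beta v\le-(1-\vartheta^{-1})v_0$. For large $N$ there is therefore $c'>0$ with
$$q+\beta v\le-c'\varphi\quad\text{on }(0,T')\times\Omega. \tag{5.4}$$
We define the remaining data by
$$\bar u=-p/\beta,\quad u_a=\bar u-v,\quad u_b=\bar u+v,\quad f=-3dd_x-\bar u,\quad z_Q=-D^*p-3dq_x .$$

By Lemma 5.1 with $s=0$, the triples $(\pm d,\bar u\pm v,p\pm q)$ form a Newton sequence. Since $-\lambda^\pm/\beta=\bar u\mp q/\beta$, inequality (5.4) gives (2.6) on $(0,T')$. On $(T',T)$, (2.6) holds because $u_a=u_b$. The forms in (5.3) are the Hessians of the two subproblems, so these are strongly convex. Finally, the identity $a_*\varphi=\int_0^Te^{-\ell(T-t)}v(t)\,dt$ and $v\ge0$ imply $2\|v\|_1\le\frac4\pi e^{\ell T}a_*$.

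*Step 3: attraction.* Consider the Newton sequence with these alternating controls and with $\xi^0$ close to $\xi^-$. By Corollary 2.3 b) and induction, its distance from the cycle is at most $C(2/3)^n\|\xi^0-\xi^-\|$. By (2.5) and (5.2), a bound of the same form holds for $\|(\lambda^n-\lambda^\pm)/\varphi\|_\infty$, $n\ge1$, with the sign given by the parity of $n$. If $\mathcal N$ is small, (5.4) therefore implies (2.6), and (5.3) persists with $c/2$. So this sequence is the only SQP sequence with the given starting value. □

Since $a_*$ may be arbitrarily small, a narrow box gives boundedness but does not by itself give convergence. For larger $a_*$, boundedness fails as well.

**Theorem 5.3** (blow-up)**.** *Let $\nu,T>0$ and $\delta>4\pi\nu/\sqrt3$. There are bounded data with $y_0=0$, $b=1$ and $\|u_b-u_a\|_1\le\delta$, and a starting value, such that all subproblems are strongly convex and the SQP sequence satisfies*
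$$\sup_n\|y^n\|_\infty=\infty .$$

*Proof.* Choose $B\in(\pi/2,\pi)$ and $\tau\in(0,T)$ with $8\nu Be^{\nu\pi^2\tau}/\sqrt3\le\delta$. On $(0,\tau)$ we use the data of Theorem 5.2 for the horizon $\tau$ and $a_*=2\pi\nu B/\sqrt3$. On $(\tau,T)$ we keep $b$ and $\beta_Q$ and put $\alpha_Q=z_Q=u_a=u_b=0$. We also put $\alpha_\Omega=0$. Then $\|u_b-u_a\|_1\le\delta$.

It remains to define $f$ on $(\tau,T)$. Since $\cos B<0$, there is $L>0$ such that
$$\int_0^1e^{L\cos2\pi x}\cos(B\cos\pi x)\,dx<0. \tag{5.5}$$
Indeed, the weight concentrates at $x=0$ and $x=1$ as $L\to\infty$. Let $\mathcal K(t,x)$ be the Neumann heat kernel of $D$ on $\Omega$ with pole at $\frac12$. Let $\chi:[\tau,T]\to[0,1]$ be smooth, with $\chi(\tau)=0$ and $\chi=1$ near $T$. Set
$$g=(1-\chi(t))e^{L\cos2\pi x}+\chi(t)\mathcal K(T-t,x),\qquad F=-2\nu\,\frac{D^*g}{g},\qquad f=F_x .$$
For $t<T$, the function $g$ is positive, symmetric about $x=\frac12$, and satisfies Neumann conditions. Hence $F$ is smooth, real and symmetric, and it vanishes near $T$.

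Take any $\xi^0$ whose restriction to $(0,\tau)$ lies in $\mathcal N$ and for which $\lambda^0=0$ on $[\tau,T]$. Such values exist, since $\lambda^-(\tau)=0$. By (2.5), all $\lambda^n$ vanish on $[\tau,T]$. On $(0,\tau)$ the iteration is therefore that of Theorem 5.2. In particular, the subproblems are strongly convex and the controls alternate.

Suppose that $\sup\|y^n\|_\infty<\infty$. By Corollary 2.3 a), the sequence $\xi^n$ is bounded. By part b) with $\tilde\xi^n=\xi^{n+2}$, the even and the odd iterates converge. Their limits form a two-cycle on all of $(0,T)$. Lemma 5.1 yields a complex solution $y\in\mathcal W+i\mathcal W$ of (2.2), with $y(\tau)=i\sqrt3a_*\sin\pi x$ and with forcing $F_x$ for $t>\tau$. For $t\ge\tau$ define
$$w(t)=-2\nu iB\cos\pi x+\int_\tau^t\big(\nu y_x-\tfrac12y^2+F\big)\,ds,\qquad\psi=e^{-w/(2\nu)} .$$
Then $w_x=y$. The function $\psi$ is continuous, has no zeros, and solves the Neumann problem
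$$D\psi=\frac{D^*g}{g}\,\psi,\qquad\psi(\tau)=e^{iB\cos\pi x}.$$

By uniqueness, $\psi(t,1-x)=\overline{\psi(t,x)}$. Thus $\psi(t,\frac12)$ is real, and it equals $1$ at $t=\tau$. Moreover, $\int_\Omega g\psi\,dx$ is constant in time. Letting $t\to T$, we find that $\psi(T,\frac12)$ equals the negative number in (5.5). So $\psi(t,\frac12)=0$ for some $t$, a contradiction. □

**Remark 5.4.** a) Let $c_*$ be the supremum of all $c$ such that $\|b(u_b-u_a)\|_1\le c\nu$ implies boundedness of all SQP sequences, for all data. Theorems 3.1 and 5.3 show that
$$\ln2\le c_*\le4\pi/\sqrt3 .$$

b) In the example, the iterates become unbounded on a time interval that is neither controlled nor observed. We do not claim blow-up for weights $\alpha_Q$ that are positive on all of $Q$.

## Appendix A. Proof of Proposition 2.2

For $\omega>0$ put $a_k=\|e^{-\omega t}h^k_x\|_2$ and $r_k=\|\rho_k\|_{L^2(0,T)}+\|h^k(0)\|_V$. The function $z=e^{-\omega t}h^k$ solves $Dz+\omega z=e^{-\omega t}Dh^k$. Testing with $z$ and using Young's inequality, we get
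$$\nu a_k^2\le\tfrac12\|h^k(0)\|_H^2+\frac1{4\omega}\|e^{-\omega t}Dh^k\|_2^2\le\tfrac12r_k^2+\frac1{4\omega}\big(M(a_k+a_{k-1})+r_k\big)^2 .$$
Choose $\omega$ with $M/\sqrt{4\nu\omega}\le\frac13$. Then $a_k\le\frac12a_{k-1}+Cr_k$, and so
$$a_k\le2^{-k}a_0+C\sum_{i=1}^k2^{i-k}r_i .$$
Estimate (2.1) for the heat operator gives $\|h^n\|_{\mathcal W}\le C(a_n+a_{n-1}+r_n)$ for $n\ge1$, which proves the claim. The statement for $D^*$ follows by reversing time. □

## References

[1] A. Bensoussan and J. Frehse. Smooth solutions of systems of quasilinear parabolic equations. *ESAIM Control Optim. Calc. Var.*, 8:169–193, 2002.

[2] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10:627–642, 2000.

[3] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

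[4] E. Casas and M. Mateos. Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237, 2025.

[5] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678, 2026.

[6] M. Heinkenschloss and L. N. Vicente. Analysis of inexact trust-region SQP algorithms. *SIAM J. Optim.*, 12:283–302, 2001.

[7] M. Hintermüller and M. Hinze. Globalization of SQP-methods in control of the instationary Navier–Stokes equations. *M2AN Math. Model. Numer. Anal.*, 36:725–746, 2002.

[8] F. Hoppe and I. Neitzel. Convergence of the SQP method for quasilinear parabolic optimal control problems. *Optim. Eng.*, 22:2039–2085, 2021.

[9] R. Kalaba. On nonlinear differential equations, the maximum operation, and monotone convergence. *J. Math. Mech.*, 8:519–574, 1959.

[10] P. Poláčik and V. Šverák. Zeros of complex caloric functions and singularities of complex viscous Burgers equation. *J. Reine Angew. Math.*, 616:205–217, 2008.

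[11] M. Struwe. On the Hölder continuity of bounded weak solutions of quasilinear parabolic systems. *Manuscripta Math.*, 35:125–145, 1981.

[12] F. Tröltzsch. On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

[13] F. Tröltzsch and S. Volkwein. The SQP method for control constrained optimal control of the Burgers equation. *ESAIM Control Optim. Calc. Var.*, 6:649–674, 2001. Also Report No. 202, SFB F 003, Graz, 2000.

[14] H. Xing and G. Žitković. A class of globally solvable Markovian quadratic BSDE systems and applications. *Ann. Probab.*, 46:491–550, 2018.
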